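# A Short Convergence Proof for Distributed Sign Momentum with Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu et al. (2024) proved a nonconvex convergence theorem for distributed sign momentum with local steps, a generic base optimizer and a randomized sign. We give a short, self-contained proof with the same hypotheses, the same threshold on the number of rounds, and smaller constants in one term. Momentum and local steps enter through a single matrix, whose row and column sums control the argument. The same proof covers the two momentum coefficients of the Lion update. We also derive the specialization to stochastic gradient descent (SGD). For the exact sign, we show that the original $O(T^{-1/4})$ bound fails as printed and holds once the two learning rates are exchanged.

## 1 Introduction

We consider $n$ workers that jointly solve

$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi).
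$$

When communication is expensive, each worker takes several steps of a base optimizer between synchronizations. SlowMo (Wang et al., 2020) feeds the averaged displacement into a global momentum step. Yu et al. (2024) move along the sign of that momentum instead. Their main result, Theorem 1 of their paper, allows any bounded local directions and uses a randomized sign.

Their proof compares the iterates with a virtual sequence. At each step it applies Young's inequality, which produces the squared gap between the two sequences. That square is split into a local part and a momentum part, and each part needs its own second-moment calculation. The results are substituted into the descent recursion, and a quadratic constraint is then solved for the number of rounds. This leads us to ask:

*Do local steps and momentum need separate analyses?*

### 1.1 Contributions

They do not. Over the whole run, the gap is one deterministic matrix applied to the sequence of directions. It suffices to bound its norm once, without squaring it.

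(a) We prove the main theorem of Yu et al. at full strength (Theorem 1; the complete proof is Appendix A.1). One matrix inequality replaces both second-moment calculations, which occupy their Appendices B.1.4 and B.1.5. We then complete one square and check the threshold by Cauchy–Schwarz.

(b) The proof lowers the constants $4$ and $8$ in their bound to $3$. It also applies to distinct momentum coefficients, which their experiments use but their theorem does not cover (Remark 2).

(c) We treat their two results for SGD as well. Theorem 2 is proved without an imported drift estimate. Theorem 3 needs a correction, which we justify by a counterexample. Neither is used in the proof of Theorem 1.

### 1.2 Related work

*Virtual iterates.* The closest arguments are those of Yu et al. (2024, Appendix B.1) and Wang et al. (2020, Appendix D). The former is the only earlier proof of Theorem 1 that we know. We keep its virtual sequence and its use of smoothness along that sequence. Such sequences appear in the heavy-ball analysis of Ghadimi et al. (2015) and the perturbed iterate analysis of Mania et al. (2017). Separating conditional means from martingale noise is also standard; see the two closest papers and Stich and Karimireddy (2019).

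*Methods as matrices.* First-order methods are described by triangular arrays of weights in, for example, Drori and Teboulle (2014) and Koloskova et al. (2023). In an online setting with Lipschitz losses, Romano et al. (2026, Assumption 3.1) control momentum through the total weight that past gradients have yet to receive. This corresponds to our row sum. Bounding an operator norm by row and column sums is the test of Schur (1911). Our contribution is to apply it to local steps and momentum together.

*Sign methods.* For randomized signs, see Safaryan and Richtárik (2021). Our proof for the exact sign is the momentum-tracking argument of Cutkosky and Mehta (2020) and Sun et al. (2023), which Yu et al. also follow. There we claim only the correction.

## 2 Distributed sign momentum

Fix learning rates $\gamma,\eta>0$, a coefficient $\beta\in[0,1)$, a deterministic starting point $x_{0,0}$, and $m_0=0$. In round $t=0,\dots,T-1$, worker $i$ starts from $x^{(i)}_{t,0}=x_{t,0}$ and takes the steps

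$$
x^{(i)}_{t,k+1}=x^{(i)}_{t,k}-\gamma\boldsymbol d^{(i)}_{t,k},\qquad k=0,\dots,\tau-1.
$$

The base optimizer supplies the directions $\boldsymbol d^{(i)}_{t,k}$. Write $x_{t,k}$ and $\boldsymbol d_{t,k}$ for the averages over workers. The round ends with

$$
m_{t+1}=\beta m_t+(1-\beta)\sum_{k<\tau}\boldsymbol d_{t,k},\qquad
x_{t+1,0}=x_{t,0}-\eta\gamma\,\mathcal S(m_{t+1}).
\tag{1}
$$

Here $\mathcal S$ is either the coordinatewise sign, with $\operatorname{sign}(0)=0$, or the randomized sign defined below. This is Algorithm 1 of Yu et al. in the setting they analyze: equal momentum coefficients and no weight decay.

*SGD as base optimizer.* This means that $\boldsymbol d^{(i)}_{t,k}=\nabla f_i(x^{(i)}_{t,k},\xi^{(i)}_{t,k})$ with fresh independent samples. These stochastic gradients are unbiased and have variance at most $\sigma^2$.

## 3 Convergence analysis

Let $\Delta=f(x_{0,0})-\inf f<\infty$. Let $\mathbb E_{t,k}$ condition on everything that precedes the drawing of the directions at step $(t,k)$, and put $\mu_{t,k}=\mathbb E_{t,k}\boldsymbol d_{t,k}$. The assumptions are those of Yu et al.

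**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $\mathbb E\|\boldsymbol d_{t,k}-\mu_{t,k}\|^2\le\zeta^2$ for all $t,k$.

**Assumption 3.** $\|\boldsymbol d^{(i)}_{t,k}\|\le R$ for all $i,t,k$.

For arrays of random vectors indexed by $0\le t<T$ and $0\le k<\tau$, define

$$
\langle u,v\rangle_{\rm av}=\frac1{\tau T}\sum_{t,k}\mathbb E\langle u_{t,k},v_{t,k}\rangle,
\qquad \|u\|_{\rm av}^2=\langle u,u\rangle_{\rm av}.
$$

We write $g$ for the array $g_{t,k}=\nabla f(x_{t,k})$. The quantity to be bounded is $\|g\|_{\rm av}^2$, and $\|g-\mu\|_{\rm av}^2$ is the term that Yu et al. call the effect of the base optimizer. All proofs are in Appendix A.

### 3.1 Randomized sign operator

For $\|v\|\le B$, the $j$-th coordinate of $\mathcal S_r(v)$ is drawn, with fresh randomness, by one of two rules:

- it is $\pm\operatorname{sign}(v_j)$ with probabilities $\frac12\pm\frac{|v_j|}{2B}$; or
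- it is $\operatorname{sign}(v_j)$ with probability $|v_j|/B$, and $0$ otherwise.

Under either rule the coordinate has mean $v_j/B$ and lies in $[-1,1]$. Hence

$$
\mathbb E\,\mathcal S_r(v)=v/B,\qquad \mathbb E\|\mathcal S_r(v)-v/B\|^2\le d.
\tag{2}
$$

**Theorem 1.** *Under Assumptions 1–3, run (1) with $\mathcal S=\mathcal S_r$, $B=\tau R$ and $\gamma=\frac R\eta\sqrt{n\tau/T}$. If*

$$
T\ge4nL^2\Big[4(\tau-1)\Big(\frac{\tau R}\eta-1\Big)^2+\frac{8\tau\beta^2}{(1-\beta)^2}+1\Big],
\tag{3}
$$

*then*

$$
\begin{aligned}
\|g\|_{\rm av}^2\le{}&\frac{2\Delta}{\sqrt{n\tau T}}+\|g-\mu\|_{\rm av}^2+\zeta^2L\sqrt{\frac n{\tau T}}\\
&+\frac{3nL^2\zeta^2}T\Big[\Big(\frac{\tau R}\eta-1\Big)^2+\frac{\beta^2}{1-\beta^2}\Big]+dLR^2\sqrt{\frac{n\tau}T}.
\end{aligned}
\tag{4}
$$

*Remark 1.* In the original bound, the two summands in the bracket of (4) carry the constants $4$ and $8$, so (4) implies it. That statement prints $\mathbb E[\boldsymbol d_{t,k}]$ for $\mu_{t,k}$. The conditional mean is intended: it is what the original descent argument produces and what the original application to SGD uses. With an unconditional mean the statement would be false (Appendix B).

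*Remark 2.* The Lion form of the algorithm updates $m_t$ with a coefficient $\beta_2\in[0,1)$ and applies $\mathcal S$ to $u_{t+1}=\beta_1m_t+(1-\beta_1)\sum_k\boldsymbol d_{t,k}$, where $\beta_1\in[0,1]$. Theorem 1 holds for it, with $\beta$ replaced by $\beta_1$ in the numerators of (3) and (4) and by $\beta_2$ in the denominators.

**Theorem 2.** *In the setting of Theorem 1, let the base optimizer be SGD, and let $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta^2$ for all $x$. Suppose that $\gamma L(\tau-1)\le5/4$ or that $\|\nabla f\|\le R$ everywhere. Then (4) holds with $\zeta=\sigma$ and with $\|g-\mu\|_{\rm av}^2$ replaced by*

$$
\frac{3n\tau^2L^2R^2(\sigma^2+3\tau\delta^2)}{\eta^2T}.
\tag{5}
$$

*In particular, $\|g\|_{\rm av}^2=O(1/\sqrt T)$.*

*Remark 3.* Theorem 2 of Yu et al. lists neither alternative, but its proof assumes $\gamma L\tau\le1/6$, which implies the first. The second is automatic if Assumption 3 is read as a bound on the stochastic gradients at every point.

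### 3.2 Sign operator

**Theorem 3.** *Under Assumptions 1 and 3, run (1) with the exact sign and with SGD as base optimizer. Take $\gamma=1/(LT^{3/4})$, $1-\beta=1/\sqrt T$ and any $\eta>0$. Then*

$$
\begin{aligned}
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_{t,0})\|_1\le{}&
\frac{L\Delta}{\eta T^{1/4}}+\frac{2\sqrt d\,\|\nabla f(x_{0,0})\|}{T^{1/2}}+\frac{2d\eta}{T^{1/4}}\\
&+\frac{2\sigma}{T^{1/4}}\sqrt{\frac d{\tau n}}+\frac{\sqrt d\,\tau R+\eta d/2}{T^{3/4}}.
\end{aligned}
$$

*Remark 4.* This is Theorem 3 of Yu et al. with $\gamma$ and $\eta$ exchanged. Their proof bounds the displacement after $k$ local steps by $\eta kR$, whereas the local update gives $\gamma kR$. Appendix B shows that the printed version fails. The exchange preserves the $O(T^{-1/4})$ rate.

## 4 Conclusion and discussion

The proof of Theorem 1 sees momentum and local steps through two numbers. One bounds the absolute row and column sums of a matrix and determines the admissible step size. The other bounds the Euclidean norms of its rows and determines the additional noise. Weight decay, and the exact sign with a generic base optimizer, remain outside this argument.

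## Appendix A: Proofs

By Assumption 3, all iterates are bounded random variables, so every expectation below is finite.

### A.1 Proof of Theorem 1

Put

$$
\alpha=\frac{\eta\gamma}{\tau R}=\sqrt{\frac n{\tau T}},\qquad
\rho=\Big|\frac\gamma\alpha-1\Big|=\Big|\frac{\tau R}\eta-1\Big|,\qquad
q=\frac\beta{1-\beta}.
$$

#### A.1.1 Virtual iterates and descent

By convexity, $\|m_t\|\le\tau R$ for all $t$. By (2), the global step is therefore $x_{t+1,0}=x_{t,0}-\alpha m_{t+1}-w_t$, where $\mathbb E\|w_t\|^2\le d(\alpha\tau R)^2$ and $w_t$ has mean zero given everything before the sign is drawn. Define

$$
y_{0,0}=x_{0,0},\qquad y_{t,k+1}=y_{t,k}-\alpha\boldsymbol d_{t,k},\qquad y_{t+1,0}=y_{t,\tau}-w_t.
$$

Sum the smoothness inequality $f(y-v)\le f(y)-\langle\nabla f(y),v\rangle+\frac L2\|v\|^2$ over all these steps and take expectations. The terms linear in $w_t$ vanish, and $\mathbb E\|\boldsymbol d_{t,k}\|^2\le\mathbb E\|\mu_{t,k}\|^2+\zeta^2$. Multiplying by $2/(\alpha\tau T)$ gives

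$$
2\langle\nabla f(y),\mu\rangle_{\rm av}\le K+L\alpha\|\mu\|_{\rm av}^2,
\qquad K:=\frac{2\Delta}{\alpha\tau T}+L\alpha\zeta^2+dLR^2\alpha\tau.
\tag{6}
$$

#### A.1.2 Bounding $x-y$

A direction from round $s<t$ has weight $1-\beta^{t-s}$ in $m_1+\dots+m_t$. The $w_s$ enter $x$ and $y$ identically. Hence

$$
x_{t,k}-y_{t,k}=\alpha\sum_{s<t}\sum_{j<\tau}\beta^{t-s}\boldsymbol d_{s,j}+(\alpha-\gamma)\sum_{j<k}\boldsymbol d_{t,j}.
\tag{7}
$$

Thus $x-y=A\boldsymbol d$ for a deterministic $\tau T\times\tau T$ matrix $A$. Each row and each column consists of at most $\tau$ copies of each of $\alpha\beta,\alpha\beta^2,\dots$, at most $\tau-1$ copies of $\alpha-\gamma$, and zeros. Its absolute sum and its sum of squares are therefore at most, respectively,

$$
a:=\alpha\big[\tau q+(\tau-1)\rho\big],\qquad
b^2:=\alpha^2\tau\Big[\frac{\beta^2}{1-\beta^2}+\rho^2\Big].
$$

Let $p,p'$ range over the pairs $(t,k)$. Cauchy–Schwarz gives $\|(A\mu)_p\|^2\le a\sum_{p'}|A_{pp'}|\,\|\mu_{p'}\|^2$, and summing over $p$ gives $\|A\mu\|_{\rm av}\le a\|\mu\|_{\rm av}$. The vectors $\boldsymbol d_p-\mu_p$ are martingale differences, hence orthogonal in $L^2$, so $\|A(\boldsymbol d-\mu)\|_{\rm av}\le b\zeta$. Adding the two bounds,

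$$
\|x-y\|_{\rm av}\le a\|\mu\|_{\rm av}+b\zeta.
\tag{8}
$$

#### A.1.3 Convergence rate

By Cauchy–Schwarz and (3),

$$
\begin{aligned}
L^2(\alpha+2a)^2&=\frac{nL^2}{\tau T}\big[1+2\tau q+2(\tau-1)\rho\big]^2\\
&\le\frac{nL^2}{\tau T}\Big[1+\frac\tau2+(\tau-1)\Big]\big[1+8\tau q^2+4(\tau-1)\rho^2\big]\le\frac38.
\end{aligned}
$$

In particular, $L(\alpha+2a)\le2/3$. Now smoothness, (6) and (8) give

$$
\begin{aligned}
\|g\|_{\rm av}^2-\|g-\mu\|_{\rm av}^2
&=2\langle g,\mu\rangle_{\rm av}-\|\mu\|_{\rm av}^2\\
&\le2\langle\nabla f(y),\mu\rangle_{\rm av}+2L\|x-y\|_{\rm av}\|\mu\|_{\rm av}-\|\mu\|_{\rm av}^2\\
&\le K+2Lb\zeta\|\mu\|_{\rm av}-\tfrac13\|\mu\|_{\rm av}^2\\
&\le K+3L^2b^2\zeta^2.
\end{aligned}
$$

Since $\alpha=\sqrt{n/(\tau T)}$, this is (4). ∎

### A.2 Proof of Remark 2

Again $\|u_t\|\le\tau R$. A direction from round $s<t$ has weight $1-\beta_1\beta_2^{t-1-s}$ in $u_1+\dots+u_t$, with $0^0=1$. So $\beta^{t-s}$ in (7) becomes $\beta_1\beta_2^{t-1-s}$. The geometric series in $a$ and $b^2$ become $q=\beta_1/(1-\beta_2)$ and $\beta_1^2/(1-\beta_2^2)$. Nothing else changes. ∎

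### A.3 Proof of Theorem 2

Assumption 2 holds with $\zeta=\sigma$ by Jensen's inequality. If $\tau=1$, then $\mu=g$ and we are done, so let $\tau\ge2$.

Suppose first that $\gamma L(\tau-1)\le5/4$. Fix $t$, and put $r=1+\gamma L$ and $V_k^2=\frac1n\sum_i\mathbb E\|x^{(i)}_{t,k}-x_{t,k}\|^2$. Smoothness gives $\mathbb E\|g_{t,k}-\mu_{t,k}\|^2\le L^2V_k^2$.

An average minimizes the mean squared distance, so we may bound $V_{k+1}$ by measuring distances from $x_{t,k}-\gamma g_{t,k}$. Separating the centered sampling noise and using the triangle inequality on the rest yields

$$
V_{k+1}^2\le(rV_k+\gamma\delta)^2+\gamma^2\sigma^2,\qquad V_0=0.
$$

Let $Q_k=\sum_{j<k}r^{2j}$. Induction, with the triangle inequality in $\mathbb R^2$, gives $V_k\le\gamma\delta\sum_{j<k}r^j+\gamma\sigma\sqrt{Q_k}$. By Cauchy–Schwarz,

$$
V_k^2\le\gamma^2(\sigma+\sqrt\tau\,\delta)^2Q_k\le\tfrac43\gamma^2(\sigma^2+3\tau\delta^2)Q_k.
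$$

Since $Q_k$ is convex in $k$, $Q_0=0$ and $r^2\le e^{5/(2(\tau-1))}$,

$$
\frac1\tau\sum_{k<\tau}Q_k\le\frac{Q_{\tau-1}}2\le\frac{\tau-1}2\int_0^1e^{5u/2}\,du\le\frac{9\tau}4.
$$

Therefore $\|g-\mu\|_{\rm av}^2\le3L^2\gamma^2\tau(\sigma^2+3\tau\delta^2)$, which equals (5).

Now suppose that $\gamma L(\tau-1)>5/4$, so that $\|\nabla f\|\le R$ by hypothesis. Condition (3) gives $L|\gamma-\alpha|(\tau-1)\le1/4$, and hence $L\alpha\tau>1$. The last term of (4) alone then exceeds $R^2\ge\|g\|_{\rm av}^2$. ∎

### A.4 Proof of Theorem 3

Put $h=\eta\gamma$ and $g_t=\nabla f(x_{t,0})$. For any vectors $z,v$, we have $\langle z,\operatorname{sign}v\rangle\ge\|z\|_1-2\|v-z\|_1$, because $|v_j-z_j|\ge|z_j|$ wherever the signs differ. Summing the smoothness inequality along $x_{t,0}$ gives

$$
\frac1T\sum_{t<T}\mathbb E\|g_t\|_1\le\frac\Delta{hT}+\frac{dLh}2+\frac{2\sqrt d}T\sum_{t<T}\mathbb E\Big\|\frac{m_{t+1}}\tau-g_t\Big\|.
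\tag{9}
$$

The vector $m_{t+1}/\tau+\beta^{t+1}g_0$ is a convex combination. It puts weight $\beta^{t+1}$ on $g_0$ and weight $(1-\beta)\beta^{t-s}/(n\tau)$ on each $\boldsymbol d^{(i)}_{s,k}$ with $s\le t$. By orthogonality, its sampling noise has second moment at most $(1-\beta)\sigma^2/(n\tau)$. For the remaining part we use

$$
\|\nabla f_i(x^{(i)}_{s,k})-\nabla f_i(x_{t,0})\|\le L\gamma kR+Lh\sqrt d\,(t-s),
\qquad \|g_0-g_t\|\le Lh\sqrt d\,t.
$$

The mean of $k$ is at most $\tau/2$. The weighted mean age is $t\beta^{t+1}+(1-\beta)\sum_{j\le t}j\beta^j\le\beta/(1-\beta)$. Consequently,

$$
\mathbb E\Big\|\frac{m_{t+1}}\tau-g_t\Big\|\le\beta^{t+1}\|g_0\|+\sigma\sqrt{\frac{1-\beta}{n\tau}}+\frac{L\gamma\tau R}2+\frac{Lh\sqrt d}{1-\beta}.
$$

Insert this in (9), use $\sum_t\beta^{t+1}\le1/(1-\beta)$, and substitute the values of $\gamma$ and $\beta$. ∎

## Appendix B: Counterexamples

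*The mean in Theorem 1 must be conditional.* Take $d=n=\tau=1$, $L=R=\eta=\zeta=1$, $\beta=0$, $f=\sin$ and $x_{0,0}=0$. Let every direction equal the same fair random bit $\xi\in\{0,1\}$. Then $x_{t,0}=-\xi t/\sqrt T$, and

$$
\|g\|_{\rm av}^2-\|g-\mathbb E\boldsymbol d\|_{\rm av}^2=\frac14+\frac1{2T}\sum_{t<T}\cos\frac t{\sqrt T}\longrightarrow\frac14.
$$

All the other terms of the bound tend to zero.

*The learning rates in Theorem 3 cannot be left as printed.* Fix $\gamma\in(0,1]$, and take $d=1$, $n=\tau=2$ and $x_{0,0}=1$. Use the exact gradients

$$
f_1'(x)=\max\{-1,\min\{1,x\}\},\qquad f_2'(x)=-(1-\gamma/2).
$$

The assumptions hold with $L=R=1$ and any $\sigma>0$, and $f$ is bounded below. The first worker's directions are $1$ and $1-\gamma$. Both directions of the second worker are $-(1-\gamma/2)$. These four numbers sum to zero, so $m_t=0$ and $x_{t,0}=1$ for all $t$, whatever $\eta$ and $\beta$ are. Thus $|f'(x_{t,0})|=\gamma/4$ throughout, whereas the printed bound, with $\eta=1/(LT^{3/4})$, tends to zero.
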